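# When Does a Robust Hierarchy Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering algorithm does not know which of the clusterings consistent with its data is the target, so its tree must serve all of them. Without noise, such a tree exists exactly when no two of these clusterings cross. With noise, the known guarantees concern particular properties of the data and require every cluster to be larger than the set of bad points. In this paper we characterize, up to an absolute constant, the error that a hierarchy can achieve for an arbitrary property. Error $O(\nu)$ is achievable if and only if each clustering can discard an $O(\nu)$ fraction of the points so that no two cross on the points that both retain. The number and the sizes of the clusters play no role. It follows that every hereditary property that can be clustered without noise can also be clustered with noise. For all such properties we give a polynomial-time agglomerative algorithm with no parameters and expected error at most $\nu(1+5\ln n)$. We also show that if the discarded points may depend on the pair of clusterings, the optimal error for a large number $k$ of clusters rises to $\Theta(\min\{1,\sqrt{\nu\log k}\})$, and that a hierarchy can be learned from a number of example clusterings that is logarithmic in $k$.

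## 1 Introduction

A collection of documents, images or proteins can usually be clustered in several reasonable ways. One attraction of hierarchical clustering is that it leaves this choice to the user. Balcan, Blum and Vempala (2008) turned this into a formal goal, called the tree model. One assumes that the unknown target clustering satisfies some property with respect to a similarity function. One then asks for a tree in which every clustering with that property is close to a pruning.

Noise makes this goal much harder to reach. Balcan, Liang and Gupta (2014) showed that single, average and complete linkage all fail after very slight corruption. They designed a linkage algorithm with error $\nu$ under the $(\alpha,\nu)$-good neighborhood property, which allows $\nu n$ arbitrary bad points among the $n$ data points and $\alpha n$ bad neighbors per point. Their theorem requires each target cluster to have more than $6(\alpha+\nu)n$ points. Thus it says nothing about ten thousand clusters of equal size when one point in a thousand is bad. Its proof is also specific to nearest neighbors, and the authors ask which other properties can be handled.

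For noise-free data the answer is classical. A family of clusterings fits into one tree exactly when any two of its clusters are nested or disjoint. This leads to a basic question: is there an equally general criterion in the presence of noise, and what error does it give? We answer this question up to constant factors.

### 1.1 Our Results

In Section 3 we prove our main result (Theorem 1). Suppose that each clustering in a family has its own set of bad points, and that no two clusterings cross once both bad sets are removed. Then a single hierarchy misclassifies, in each clustering, at most a constant times its own number of bad points. The constant does not depend on the number of points, clusters or clusterings. The converse holds with constant one. So bad points, originally introduced as one model of noise among others, describe every property that can be clustered in the tree model.

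Call a property hereditary if it survives the deletion of points. Theorem 1 implies that every hereditary property that admits a hierarchy also admits a robust one, with error $O(\nu)$ at all noise levels at once. In Section 4 we give a polynomial-time counterpart that loses a logarithmic factor. It is an agglomerative algorithm that calls the noise-free algorithm only on sets of three points. It has expected error at most $\nu(1+5\ln n)$, even if every cluster is far smaller than $\nu n$ (Theorem 2).

In Section 5 we consider an inductive setting in which we see only $h$ random clusterings, each with at most $k$ clusters. We show that the best tree for these examples has error at most ten times the optimum, plus $O(\log(kh)/h)$, on a new clustering (Theorem 3). A term of order $(\log k)/h$ is necessary.

In Section 6 we assume only that every *two* clusterings fit into some tree with error $\epsilon$. We show that the whole family then fits into a tree with error $O(\sqrt{\epsilon\log(k/\epsilon)})$, and that this is tight for $k\ge 16/\epsilon^2$ (Theorems 4 and 5). In particular, no nontrivial bound independent of $k$ holds. It is therefore essential in Theorem 1 that the bad points belong to a clustering and not to a pair.

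### 1.2 Related Work

The closest results are the guarantee of Balcan, Liang and Gupta (2014) described above and that of Balcan, Blum and Vempala (2008) for $\nu$-strict separation, which requires clusters of size $5\nu n$. Where they apply, both give error $\nu$, which is better than our bounds. Hierarchies defined by conditions on triples were studied without noise by Bryant and Berry (2001).

The pairwise criterion for exact trees goes back to Buneman (1971), and it underlies the majority-rule consensus of Margush and McMorris (1981). It fails when some points are missing, although exact compatibility can still be decided efficiently (Aho et al., 1981; Pe'er et al., 2004). The total symmetric difference that we use in our proofs is the flip objective of Chen et al. (2006). With missing entries, its optimum is NP-hard to approximate within any constant (Böcker et al., 2011). Theorem 1 is a statement of a different kind: it bounds the error by the number of missing *points*, however many clusters each of them is missing from.

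Chatterjee and Sloman (2021) and Yim (2026) prove that a similarity function that is hyperbolic on average is close to a tree. There the error is an average over pairs of points, which gives little weight to small clusters. Theorem 4 is similar in form to the dimension-free Helly theorems of Adiprasito et al. (2020) for convex sets.

We borrow several techniques. Lemma 1 combines voting on blobs, as in Balcan, Liang and Gupta (2014), with the bottom-up use of cores by Cohen-Addad et al. (2021). Lemma 2 uses random pivots in the manner of Ailon, Charikar and Newman (2008). It also uses a Vitali-type covering argument related to fractional domination in digraphs (Harutyunyan et al., 2018). Section 4 uses the maximal lotteries of social choice theory (Fishburn, 1984). Section 5 uses ghost samples (Vapnik and Chervonenkis, 1971) and heavy paths (Sleator and Tarjan, 1983).

### 1.3 Structure of the Paper

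Section 2 sets up the model. Section 3 proves the characterization, and Section 4 gives the agglomerative algorithm. Section 5 treats the inductive setting, which we apply to pairwise compatibility in Section 6. Section 7 discusses what remains open.

## 2 Definitions and Formal Setup

Let $S$ be a set of $n$ points. A *clustering* is a partition of $S$. Two sets $A,A'$ *cross* if $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ are all nonempty. They *cross outside* $M$ if $A\setminus M$ and $A'\setminus M$ cross. Two clusterings cross if a cluster of one crosses a cluster of the other.

A *hierarchy* $T$ is a family of pairwise non-crossing subsets of $S$, called nodes. It contains $S$, the singletons and, for convenience, $\emptyset$. A *pruning* is a partition of $S$ into nodes. The error of $T$ on a clustering $\mathcal C$ is

$$
\mathrm{err}(\mathcal C,T)=\min\ \frac1n\sum_{C\in\mathcal C}|C\setminus L_C|,
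$$

where the minimum is over pairwise disjoint nodes $L_C\in T$. This is the classification error of the best pruning, with points in unmatched nodes counted as mistakes. For a family $\mathcal P$ of clusterings, let

$$
\mathrm{opt}(\mathcal P)=\min_T\max_{\mathcal C\in\mathcal P}\mathrm{err}(\mathcal C,T).
$$

If $\mathcal P$ consists of the clusterings that satisfy a given property on a given input, this is the best error that a hierarchy can guarantee on that input.

It is often easier to treat the clusters separately. Define

$$
d(A,T)=\min_{L\in T}|A\triangle L|,\qquad \mathrm{cost}(\mathcal C,T)=\frac1n\sum_{C\in\mathcal C}d(C,T).
$$

**Fact 1.** *We have $\mathrm{err}(\mathcal C,T)\le\mathrm{cost}(\mathcal C,T)\le2\,\mathrm{err}(\mathcal C,T)$. The first inequality also holds when $\mathcal C$ partitions only a subset of $S$.*

*Proof.* Choose a nearest node $L_C$ for each $C$. Keep one copy of each maximal chosen node and replace the others by $\emptyset$. A point of $C$ that is now misclassified lies in $C\setminus L_C$, or in $L_D\setminus D$ for some $D\neq C$. This gives the first inequality.

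For the second, disjoint nodes satisfy $\sum_C|L_C|\le n=\sum_C|C|$. Hence $\sum_C|C\triangle L_C|\le2\sum_C|C\setminus L_C|$. ∎

### 2.1 Properties of a Family of Clusterings

**Property 1.** A family $\mathcal P$ is **laminar outside the bad sets** $(B_{\mathcal C})_{\mathcal C\in\mathcal P}$ if no two clusterings $\mathcal C,\mathcal D\in\mathcal P$ cross outside $B_{\mathcal C}\cup B_{\mathcal D}$. It is **$\nu$-laminar** if there are such bad sets of size at most $\nu n$.

**Property 2.** A family $\mathcal P$ is **pairwise $\epsilon$-compatible** if $\mathrm{opt}(\{\mathcal C,\mathcal D\})\le\epsilon$ for all $\mathcal C,\mathcal D\in\mathcal P$.

A $\nu$-laminar family is pairwise $2\nu$-compatible, since for any two clusterings we can give up both bad sets.

We now connect these notions to similarity functions. A *clustering property* specifies which clusterings are valid for each finite set equipped with a similarity function. It is *hereditary* if the restriction of a valid clustering to any subset is valid for that subset. It is *clusterable* if, on every input, some hierarchy has all valid clusterings as prunings.

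For example, strict separation requires each point to be more similar to every point of its own cluster than to any other point. It is hereditary and clusterable. So is consistency with a system of comparisons that names at most one closest pair in each triple.

Given a clustering property and an arbitrary clustering $\mathcal C$, let $\nu(\mathcal C)$ be the smallest fraction of points whose deletion makes $\mathcal C$ valid. We regard the empty clustering as valid. The deleted points may have arbitrary similarities and labels. For strict separation, the condition $\nu(\mathcal C)\le\nu$ is the $\nu$-strict separation property.

### 2.2 Removing the Bad Points Is Not Enough

One cannot exploit Property 1 by deleting all bad points, because every point may be bad for some clustering.

Nor can one classify all good points correctly. On $\{a,b,c,d\}$, consider $ab|c$, $bc|d$ and $cd|a$, where in each case the omitted point is bad. Any two of these share only two good points, so Property 1 holds. Suppose a hierarchy is correct on the first two. Its node containing $a,b$ but not $c$ must lie inside its node containing $b,c$ but not $d$. The latter node is then $\{a,b,c\}$, which crosses every set containing $c,d$ but not $a$. So some good points must be sacrificed, and we have to prevent these losses from spreading.

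Finally, if we approximate each cluster separately up to $O(\nu n)$ points, the total error is $O(k\nu)$. To remove the factor $k$, we must charge each bad point only a constant number of times over all clusters and all scales.

## 3 Bad Points Characterize the Tree Model

The main result of the paper is the following.

**Theorem 1.** *Let $\mathcal P$ be laminar outside the bad sets $(B_{\mathcal C})$. Then there is a hierarchy $T$ such that*

$$
\mathrm{err}(\mathcal C,T)\le 361\,\frac{|B_{\mathcal C}|}{n}\qquad\text{for every }\mathcal C\in\mathcal P .
$$

*Given the clusterings and their bad sets, $T$ can be computed in time polynomial in $n$ and $|\mathcal P|$.*

*Conversely, for any family $\mathcal P$ and any hierarchy $T$, the family is laminar outside bad sets of sizes $n\cdot\mathrm{err}(\mathcal C,T)$. In particular, if $\nu$ is the least number for which $\mathcal P$ is $\nu$-laminar, then $\nu\le\mathrm{opt}(\mathcal P)\le361\nu$.*

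**Corollary 1.** *For every hereditary clusterable property and every input, there is one hierarchy $T$ with $\mathrm{err}(\mathcal C,T)\le361\,\nu(\mathcal C)$ for every clustering $\mathcal C$.*

*Proof.* Let $B_{\mathcal C}$ be a smallest set whose deletion makes $\mathcal C$ valid. The restrictions of $\mathcal C$ and $\mathcal D$ to $S\setminus(B_{\mathcal C}\cup B_{\mathcal D})$ are both valid. They are therefore prunings of one hierarchy and do not cross. Apply Theorem 1. ∎

### 3.1 Intuition

We replace the bad set of a clustering by a separate set of *marks* for each of its clusters. We want no two clusters to cross outside their marks. Once this is achieved, a linkage procedure based on majority votes builds a tree whose error on each cluster is proportional to its number of marks.

The main difficulty is to keep the total number of marks of a clustering proportional to its bad set. When two clusters disagree on a point, one of them must mark it. We process the clusters in random order and let the later one yield. By Property 1, each disagreement is explained by the bad set of one of the two clusters. Since the order is random, half of the expected marks fall on the cluster whose own bad set is the explanation. These marks are imposed by earlier clusters, which have already settled their disagreements with each other. This prevents them from using the same bad point many times.

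### 3.2 From Marks to a Hierarchy

Consider sets $A_1,\dots,A_r$ with mark sets $M_1,\dots,M_r$. Write $I_j=A_j\setminus M_j$, $O_j=S\setminus(A_j\cup M_j)$ and $b_j=|M_j|$.

> **Algorithm 1: Majority Linkage**
>
> **Step 1.** Start with each point in its own blob, which is also the *core* of that blob. Order the sets so that $|I_j|+5b_j$ is nondecreasing.
>
> **Step 2.** For $j=1,\dots,r$, apply the first case that holds.
>
> - (a) If $|I_j|\le4b_j$, set $L_j=\emptyset$.
> - (b) If $I_j\cap O_i=\emptyset$ for some active $i<j$, set $L_j=L_i$.
> - (c) Otherwise, call $j$ *active*. Merge all current blobs that have more than half of their core in $I_j$ into a new blob $L_j$. Its core is $L_j\cap I_j$.
>
> **Output.** The hierarchy consisting of all blobs ever formed, together with $S$ and $\emptyset$.

**Lemma 1.** *Suppose that no two sets $A_i,A_j$ cross outside $M_i\cup M_j$. Then the output $T$ satisfies $d(A_j,T)\le6|M_j|$ for every $j$.*

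*Proof.* We prove the following by induction over the active indices $j$.

1. There is a set $Z_j\supseteq M_j$ with $|Z_j|\le4b_j$ and $L_j\triangle I_j\subseteq Z_j$.
2. The core of $L_j$ contains more than half of $L_j$.

The first statement implies the second. Indeed, $|I_j|>4b_j\ge|I_j\setminus L_j|+|L_j\setminus I_j|$, so $|L_j\cap I_j|>|L_j\setminus I_j|$.

To prove the first, consider the blobs formed before step $j$, treating blobs formed at different steps as distinct. Set $I(R)=R$ for an initial blob and $I(L_i)=I_i$ for active $i$. The core of $R$ lies in $I(R)$. Moreover, $I(R)$ cannot meet both $I_j$ and $O_j$. This is clear for initial blobs. For $R=L_i$ it holds because $I_j\cap O_i\ne\emptyset$ and the two sets do not cross outside their marks.

Call an earlier blob $R$ *spoiled* if $|R\cap M_j|\ge|R|/4$, and let $Z_j$ be the union of the spoiled blobs. Then $Z_j\supseteq M_j$. The maximal spoiled blobs are disjoint, so $|Z_j|\le4b_j$.

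Fix $x\notin Z_j$, and let $X\in\{I_j,O_j\}$ be the set containing $x$. Let $\{x\}=R_0,R_1,\dots,R_t$ be the successive blobs containing $x$ before step $j$. None of them is spoiled.

Suppose that $I(R_s)$ meets $X$, as is true for $s=0$. Then the core of $R_s$ lies in $X\cup M_j$. The core is more than half of $R_s$, while $M_j$ covers less than a quarter of $R_s$. So more than half of the core lies in $X$. If $s<t$, the merging rule also puts more than half of this core in $I(R_{s+1})$. Two majorities intersect, so $I(R_{s+1})$ meets $X$.

It follows that more than half of the core of $R_t$ lies in $X$. Hence $x\in L_j$ exactly when $X=I_j$, which completes the induction.

We now bound $|A_j\triangle L_j|$. In case (c) it is at most $|Z_j|\le4b_j$. In case (a) it is at most $|I_j|+b_j\le5b_j$. In case (b) we have $I_j\setminus I_i\subseteq M_i\subseteq Z_i$, and the ordering gives

$$
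|I_i\setminus I_j|=|I_i|-|I_j|+|I_j\setminus I_i|\le5b_j-4b_i .
$$

Since $A_j\triangle L_i\subseteq M_j\cup Z_i\cup(I_i\setminus I_j)$, its size is at most $6b_j$. ∎

### 3.3 From Bad Points to Marks

For the rest of this section, replace each cluster $C\in\mathcal C$ by its good part $C\setminus B_{\mathcal C}$, and discard it if it is empty. Write $B(C)=B_{\mathcal C}$. Clusters from different clusterings are distinct objects, even if they are equal as sets.

If two clusters $C,D$ intersect, Property 1 gives $D\subseteq C\cup B(C)$ or $C\subseteq D\cup B(D)$. We draw an arc $D\to C$ in the first case and $C\to D$ in the second, choosing just one if both hold. An arc $D\to C$ is *strong* if $|D\cap C|>|D|/2$, and *weak* otherwise. Its set of *disputed points* is

$$
\Gamma(C,D)=\Gamma(D,C)=
\begin{cases}
D\setminus C&\text{if the arc is strong,}\\
D\cap C&\text{if the arc is weak.}
\end{cases}
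$$

Disjoint clusters have no disputed points.

A *settlement* drops some clusters and gives each kept cluster a mark set $M_C$, so that $\Gamma(C,D)\subseteq M_C\cup M_D$ for all kept $C,D$. Kept clusters then do not cross outside their marks. The *price* of $C$ is $|M_C|$ if it is kept and $|C|/4$ if it is dropped. The price of a clustering is the sum of the prices of its clusters.

**Lemma 2.** *For any positive weights $w_{\mathcal C}$, there is a settlement with*

$$
\sum_{\mathcal C}w_{\mathcal C}\,\mathrm{price}(\mathcal C)\le18\sum_{\mathcal C}w_{\mathcal C}|B_{\mathcal C}|.
$$

*Proof.* Each cluster inherits the weight of its clustering. Initially all clusters are *waiting* and have no marks. Repeat the following until no cluster is waiting.

- Choose a waiting cluster $D$ with probability proportional to its weight. Keep it, and never change $M_D$ again.
- For each other waiting cluster $C$, add $\Gamma(C,D)\setminus(M_C\cup M_D)$ to $M_C$. If now $|M_C|>|C|/4$, drop $C$.

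The result is a settlement, and the price of each cluster is at most the number of marks it received.

Call a mark placed by $D$ on $C$ *forward* if $D\to C$. Condition on the state at the start of a round, and let $W$ be the total waiting weight. The expected weighted number of marks that $D$ places on $C$ in this round is

$$
\frac{w_Dw_C}{W}\,\bigl|\Gamma(C,D)\setminus(M_C\cup M_D)\bigr|.
$$

This is symmetric in $C$ and $D$. So forward marks make up exactly half of the expected weighted total. It suffices to show that, in every run, the clusters of a fixed clustering $\mathcal C$ receive at most $9|B|$ forward marks, where $B=B_{\mathcal C}$.

For a kept cluster $D$, let $I_D=D\setminus M_D$ and $N_D=D\cup M_D$. Every forward mark placed by $D$ lies in $I_D$. The definition of a settlement gives the following.

$(\ast)$ If $D\to D'$ are kept and $I_D\cap I_{D'}\neq\emptyset$, then the arc is strong and $I_D\subseteq N_{D'}$.

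*Strong arcs contribute at most $|B|$ forward marks.* Such a mark lies in $D\setminus C\subseteq B$. Suppose that the same point is marked in two different clusters $C,C'\in\mathcal C$, along strong arcs $D\to C$ and $D'\to C'$. Then $D\ne D'$, since $C$ and $C'$ are disjoint. The point lies in $I_D\cap I_{D'}$, so by $(\ast)$ and symmetry we may assume that there is a strong arc $D\to D'$. Now more than half of $D$ lies in $C$, and more than half lies in $D'$. Hence $C$ meets $D'$. This contradicts $D'\subseteq C'\cup B$.

*Weak arcs contribute at most $8|B|$ forward marks.* Let $\mathcal F$ consist of the kept clusters with at least half of their points in $B$, and let $U=\bigcup_{D\in\mathcal F}I_D$. A forward mark along a weak arc $D\to C$ has $D\in\mathcal F$ and lies in $C\cap U$. The clusters of $\mathcal C$ are disjoint, so there are at most $|U|$ such marks.

For $D\in\mathcal F$, put $a=|M_D\cap D|$. Since $a\le|M_D|\le|D|/4$,

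$$
|N_D|\le\tfrac54|D|-a\le4\left(\tfrac12|D|-a\right)\le4|I_D\cap B| .
$$

Assign each point of $U$ to one $D\in\mathcal F$ whose set $I_D$ contains it. Let $u_D$ be the number of points assigned to $D$. Form a digraph on the clusters with $u_D>0$, using the arcs $D\to D'$ for which $I_D\cap I_{D'}\ne\emptyset$.

Let $\mathrm{in}(D)$ and $\mathrm{out}(D)$ be the total $u$-weights of the in-neighbors and out-neighbors of $D$. Since $\sum_Du_D(\mathrm{in}(D)-\mathrm{out}(D))=0$, some $D$ has $\mathrm{out}(D)\le\mathrm{in}(D)$. By $(\ast)$ we have $u_D+\mathrm{in}(D)\le|N_D|$. So $D$ and all its neighbors together have weight at most $2|N_D|\le8|I_D\cap B|$.

Select $D$, delete it and its neighbors, and repeat in the remaining digraph. The selected sets $I_D$ are disjoint. Therefore $|U|\le8|B|$. ∎

### 3.4 Proof of Theorem 1

Consider the following linear constraints on nonnegative variables $z_C$ and $m_{C,y}$:

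$$
z_C+z_D+m_{C,y}+m_{D,y}\ge1\qquad\text{for all }C\ne D\text{ and }y\in\Gamma(C,D),
$$

$$
\sum_{C\in\mathcal C}\Bigl(\frac{z_C|C|}{4}+\sum_{y\in S}m_{C,y}\Bigr)\le18|B_{\mathcal C}|\qquad\text{for all }\mathcal C\in\mathcal P .
$$

There are finitely many settlements, so Lemma 2 extends to nonnegative weights by continuity. By the minimax theorem, some random settlement has expected price at most $18|B_{\mathcal C}|$ for every $\mathcal C$. Let $z_C$ be the probability that it drops $C$, and let $m_{C,y}$ be the probability that it keeps $C$ with $y\in M_C$. These values satisfy the constraints. So the system is feasible, and we can find a solution in polynomial time.

Given a solution, drop $C$ if $z_C\ge1/5$. Otherwise let $M_C=\{y:m_{C,y}\ge3/10\}$. The first constraint shows that this is a settlement. Apply Lemma 1 to the kept clusters to obtain $T$.

A kept cluster has $d(C,T)\le6|M_C|\le20\sum_ym_{C,y}$. A dropped cluster has $d(C,T)\le|C|\le20\cdot z_C|C|/4$. Hence $\sum_{C\in\mathcal C}d(C,T)\le360|B_{\mathcal C}|$. By Fact 1, some pruning misclassifies at most this many good points. Adding the bad points gives the factor $361$.

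For the converse, return to the original clusters. Take disjoint nodes $L_C$ attaining $\mathrm{err}(\mathcal C,T)$ and let $B_{\mathcal C}=\bigcup_C(C\setminus L_C)$. Outside $B_{\mathcal C}$, each $C$ coincides with $L_C$, and nodes of $T$ do not cross. ∎

## 4 Lottery Linkage

The family used in Corollary 1 is exponentially large. In this section we give an efficient algorithm that works directly with the data.

Fix a hereditary clusterable property. Let $\mathcal A$ be a polynomial-time algorithm for its noise-free version, so that every valid clustering is a pruning of the output of $\mathcal A$. Write $xy|z$ if $\{x,y\}$ is a node of the output of $\mathcal A$ on the three points $x,y,z$. At most one of $xy|z$, $xz|y$ and $yz|x$ holds.

We think of $xy|z$ as saying that $x$ prefers $y$ to $z$. Define $G_x(y,z)$ to be $1$ if $xy|z$, to be $-1$ if $xz|y$, and to be $0$ otherwise. Extend $G_x$ bilinearly to distributions. Preferences may be cyclic, so $x$ need not have a favorite. However, $G_x$ is skew-symmetric. By the minimax theorem, any nonempty set of candidates carries a distribution $p$ with $G_x(q,p)\le0$ for all distributions $q$ on that set. Such a $p$ is called a *maximal lottery*.

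> **Algorithm 2: Lottery Linkage**
>
> **Step 1.** Put each point in its own blob and make it the representative of that blob. Let $V$ denote the current set of representatives, and $m_x$ the size of the blob represented by $x$. While $|V|>1$, repeat Steps 2–5.
>
> **Step 2.** For each $x\in V$, compute a maximal lottery $p_x$ for $G_x$ on $V\setminus\{x\}$.
>
> **Step 3.** Compute a stationary distribution $\pi$ of the Markov chain with transition probabilities $p_x(y)$. Set $f(x,y)=\pi(x)p_x(y)$.
>
> **Step 4.** Let $g(x,y)=m_xm_y/(m_x+m_y)$. Choose an ordered pair $(x,y)$ with probability proportional to $f(x,y)/g(x,y)$, and merge the two blobs.
>
> **Step 5.** Let the new blob be represented by $x$ with probability $m_x/(m_x+m_y)$, and by $y$ otherwise.
>
> **Output.** The hierarchy $T$ of all blobs formed.

**Theorem 2.** *Algorithm 2 runs in polynomial time. For every clustering $\mathcal C$, with any number of clusters of any sizes,*

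$$
\mathbf E[\mathrm{err}(\mathcal C,T)]\le(1+5\ln n)\,\nu(\mathcal C).
$$

### 4.1 Intuition

As long as a good representative has another representative from its own cluster available, its lottery puts no more weight on other clusters than on bad points. Stationarity extends this control to merges proposed from outside the cluster. Dividing by $g$ makes the expected damage from a pair proportional to its flow $f$, whatever the sizes of the two blobs. So all mistakes can be charged to merges that involve a bad representative. Finally, a representative is unlikely to survive the growth of its blob, which limits the total effect of each bad point.

### 4.2 Correctness

Fix $\mathcal C$ and a set $B$ of $\nu(\mathcal C)n$ bad points whose deletion makes it valid. By heredity, $xy|z$ holds whenever $x,y$ are distinct good points of one cluster and $z$ is a good point of another.

Let $V_B=V\cap B$, and let $V_C=(V\cap C)\setminus B$. Call $C$ *open* if $|V_C|\ge2$. A pair of representatives is *tainted* if exactly one of them is bad. It is *wrong* if both are good, they lie in different clusters, and at least one of these clusters is open. We write $f(X,Y)=\sum_{x\in X,y\in Y}f(x,y)$.

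**Lemma 3.** *In every round, the total flow on wrong pairs is at most $3/2$ times the total flow on tainted pairs.*

*Proof.* Let $C$ be open, let $O=V\setminus(V_C\cup V_B)$, and fix $x\in V_C$. Let $q$ be $p_x$ conditioned on $V_C$. If $p_x(V_C)=0$, let $q$ be any distribution on $V_C\setminus\{x\}$.

The part of $p_x$ on $V_C$ contributes zero to $G_x(q,p_x)$, by skew-symmetry. Every point of $V_C\setminus\{x\}$ is preferred by $x$ to every point of $O$. Hence

$$
0\ge G_x(q,p_x)\ge p_x(O)-p_x(V_B).
$$

Summing with weights $\pi(x)$ gives $f(V_C,O)\le f(V_C,V_B)$. By stationarity, the flow into any set equals the flow out of it. Therefore

$$
f(O,V_C)\le f(V_C,O)+f(V_C,V_B)\le2f(V_C,V_B).
$$

Summing over the open clusters, the wrong flow is at most $3f(V\setminus V_B,V_B)$. By stationarity again, the tainted flow is exactly $2f(V\setminus V_B,V_B)$. ∎

**Lemma 4.** *The expected sum of $g(x,y)$ over all tainted merges is at most $|B|\ln n$.*

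*Proof.* Let $\Phi=\sum_{x\in V_B}m_x\ln(n/m_x)$. It starts at $|B|\ln n$ and is never negative. When a bad representative $x$ is merged with any $y$, its expected contribution to $\Phi$ afterwards is $m_x\ln\bigl(n/(m_x+m_y)\bigr)$. The expected decrease is thus

$$
m_x\ln(1+m_y/m_x)\ge g(x,y),
$$

where we used $\ln(1+t)\ge t/(1+t)$. Summing over the rounds proves the lemma. ∎

*Proof of Theorem 2.* There are $n-1$ rounds, and each solves at most $n+1$ linear programs of polynomial size.

In a merge, call the blob whose representative is discarded the *loser*. Given the pair $(x,y)$, the expected size of the loser is $2g(x,y)$. Let $W$ be the set of points that ever belong to the loser of a wrong or tainted merge.

By Step 4, the probability of choosing $(x,y)$, multiplied by $g(x,y)$, is proportional to $f(x,y)$. So Lemma 3 shows that the expected sum of $g$ over wrong merges is at most $3/2$ times that over tainted merges. With Lemma 4 we get

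$$
\mathbf E|W|\le2\left(1+\tfrac32\right)|B|\ln n=5|B|\ln n .
$$

For each cluster $C$ that has a good point, consider the first time at which $|V_C|=1$. This time exists because $|V_C|$ falls by at most one per round. Let $L_C$ be the blob represented by the point of $V_C$ at that time. Note that $C$ is open at the start of every round before that time.

Let $u\in C\setminus(B\cup W)$. While $C$ is open, the representative of $u$ can leave $V_C$ only if the blob of $u$ loses a wrong or tainted merge. Hence $u\in L_C$. Similarly, while another cluster $C'$ is open, the representative of $u$ can enter $V_{C'}$ only through such a loss. Hence $u\notin L_{C'}$.

Consider the nodes $L_C$ for which $C\setminus(B\cup W)$ is nonempty. Each contains a point that lies in none of the others, so they are not nested and must be disjoint. They classify every point outside $B\cup W$ correctly. Thus $\mathrm{err}(\mathcal C,T)\le(|B|+|W|)/n$. ∎

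## 5 The Inductive Setting

So far the relevant clusterings have been given explicitly or through a property. We now suppose that they come from an unknown distribution $\mu$, for instance from a population of users. We see independent examples $\mathcal C_1,\dots,\mathcal C_h$, and we want a hierarchy that serves a new clustering from $\mu$. Write

$$
e_h(\mu)=\mathbf E\Bigl[\min_T\frac1h\sum_{s=1}^h\mathrm{err}(\mathcal C_s,T)\Bigr]\ \le\ \min_T\mathbf E_{\mathcal C\sim\mu}[\mathrm{err}(\mathcal C,T)].
$$

**Theorem 3.** *Suppose that $\mu$ is supported on clusterings with at most $k$ clusters. Let $T$ minimize the average error on $h$ examples, and let $\mathcal C\sim\mu$ be independent of them. Then*

$$
\mathbf E[\mathrm{err}(\mathcal C,T)]\le\mathbf E[\mathrm{cost}(\mathcal C,T)]\le10\,e_h(\mu)+\frac{3\log_2(3kh)}{h}.
$$

The proof matches the clusters of unseen clusterings to distinct, nearly equal clusters of the examples. We first do this for nodes of a single tree.

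**Lemma 5.** *Fix $h$ collections, each of at most $k$ disjoint nonempty nodes of one hierarchy. Label each collection independently as new with probability $1/3$ and as old otherwise. Treat nodes from different collections as distinct. Then each new node $L$ can be matched to a set $L'\subseteq L$ that is either an old node or $\emptyset$, using each old node at most once, so that*

$$
\mathbf E\sum_{L\text{ new}}|L\setminus L'|\le n\log_2(3kh).
$$

*Proof.* Arrange the at most $kh$ nodes in a forest by inclusion, with equal nodes forming a path in a fixed order. Join each node to the child containing more than half of its points, if there is one. This splits the forest into paths. The nodes on one path come from different collections, so their labels are independent.

Scan a path $L_1\supseteq\dots\supseteq L_r$ from the top. Put each new node in a pool. Match each old node to a member of the pool, and remove that member, if the pool is nonempty. At the end, match whatever remains in the pool to $\emptyset$. If $Q_i$ is the size of the pool after $L_i$ and $L_{r+1}=\emptyset$, the cost of this matching is

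$$
\sum_{i=1}^rQ_i\,(|L_i|-|L_{i+1}|).
$$

Reading the labels backwards from $i$, we see that $Q_i$ is the maximum of a random walk that starts at zero and steps up with probability $1/3$ and down with probability $2/3$. So $\Pr[Q_i\ge j]\le2^{-j}$ and $\mathbf EQ_i\le1$. The expected cost of a path is therefore at most the size of its top node.

Let $s(x)$ be the size of the smallest of our nodes containing $x$, or $\infty$ if there is none. Then $\sum_x1/s(x)\le kh$. Successive top nodes containing $x$ at least double in size, so there are at most $\log_2(1+2n/s(x))$ of them. By concavity, the total size of the top nodes is at most $n\log_2(1+2kh)$. ∎

*Proof of Theorem 3.* Label each index $s$ independently as new with probability $1/3$ and as old otherwise. Let $\mathcal D_s=\mathcal C_s$ if $s$ is old, and let $\mathcal D_s$ be a fresh draw from $\mu$ if $s$ is new. The sequence $(\mathcal D_s)$ consists of independent draws from $\mu$, and it is independent of the labels.

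Using only this sequence, choose a hierarchy with the least average error on it. For each $s$, choose disjoint nodes $(L_C)_{C\in\mathcal D_s}$ attaining its error. As in Fact 1,

$$
\mathbf E\sum_s\sum_{C\in\mathcal D_s}|C\triangle L_C|\le2nh\,e_h(\mu).
$$

Apply Lemma 5 to the nonempty nodes $L_C$. This matches each new cluster $C$ to a distinct old cluster $C'$, or to $C'=L_{C'}=\emptyset$. We also use the latter choice when $L_C=\emptyset$. In all cases,

$$
d(C,T)\le|C\triangle L_C|+|L_C\setminus L_{C'}|+|L_{C'}\triangle C'|+d(C',T).
$$

Sum over the new clusters, divide by $n$, and take expectations. The tree $T$ is independent of the labels and of the fresh draws, so

$$
\frac h3\,\mathbf E[\mathrm{cost}(\mathcal C,T)]\le2h\,e_h(\mu)+\log_2(3kh)+\frac23\,\mathbf E\sum_{s=1}^h\mathrm{cost}(\mathcal C_s,T).
$$

By Fact 1, the last expectation is at most $2h\,e_h(\mu)$. Multiplying by $3/h$ gives the theorem. ∎

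## 6 A More General Property: Pairwise Compatibility

Under Property 2, the points that must be removed to reconcile two clusterings may change from pair to pair. More generally, let $\mathrm{opt}_h(\mathcal P)$ be the maximum of $\mathrm{opt}(\mathcal P')$ over subfamilies $\mathcal P'$ of at most $h$ clusterings.

**Theorem 4.** *Let $\mathcal P$ consist of clusterings with at most $k$ clusters. For every $h\geq 1$,*

$$
\mathrm{opt}(\mathcal P)\le360\,\mathrm{opt}_h(\mathcal P)+\frac{108\log_2(3kh)}{h}.
$$

*If $\mathcal P$ is pairwise $\epsilon$-compatible, with $0<\epsilon\le1/2$, then $\mathrm{opt}(\mathcal P)=O\bigl(\sqrt{\epsilon\log(k/\epsilon)}\bigr)$.*

**Theorem 5.** *For every $0<\epsilon\le1/2$ and $k\ge16/\epsilon^2$, there is a family $\mathcal P$ of clusterings with at most $k$ clusters such that $\mathrm{opt}_h(\mathcal P)\le(h-1)\epsilon$ for all $h$, and*

$$
\mathrm{opt}(\mathcal P)\ge\tfrac1{50}\min\bigl\{1,\sqrt{\epsilon\log_2k}\bigr\}.
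$$

The family in Theorem 5 is pairwise $\epsilon$-compatible, so the two bounds match in this range of $k$.

### 6.1 The Upper Bound

We first show that a random hierarchy can be replaced by a fixed one, at a constant loss on every set simultaneously.

**Lemma 6.** *For every random hierarchy $T'$ there is a hierarchy $T$ with $d(A,T)\le36\,\mathbf E[d(A,T')]$ for all $A\subseteq S$.*

*Proof.* Let $L_A$ be a node of $T'$ nearest to $A$, and put

$$
M_A=\{x:\Pr[x\in A\triangle L_A]\ge1/6\}.
$$

Then $|M_A|\le6\,\mathbf E[d(A,T')]$. Suppose that three points witness a crossing of $A$ and $A'$ outside $M_A\cup M_{A'}$. By a union bound over six events, with positive probability $L_A$ agrees with $A$, and $L_{A'}$ agrees with $A'$, on all three points. Then two nodes of $T'$ would cross, which is impossible. So Lemma 1 applies. ∎

*Proof of Theorem 4.* Let $\beta=10\,\mathrm{opt}_h(\mathcal P)+3\log_2(3kh)/h$. Every distribution $\mu$ on $\mathcal P$ has $e_h(\mu)\le\mathrm{opt}_h(\mathcal P)$. So by Theorem 3, some hierarchy has expected cost at most $\beta$ under $\mu$.

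By the minimax theorem, there is a random hierarchy with expected cost at most $\beta$ on every $\mathcal C\in\mathcal P$. Lemma 6 and Fact 1 now give $\mathrm{opt}(\mathcal P)\le36\beta$, which is the first claim.

For the second claim, take any subfamily of at most $h$ clusterings. For each pair $\mathcal C,\mathcal D$ in it, fix a hierarchy with cost at most $2\epsilon$ on both. For $C\in\mathcal C$, let $L_C^{\mathcal D}$ be a nearest node of that hierarchy, and put

$$
M_C=\bigcup_{\mathcal D\ne\mathcal C}\bigl(C\triangle L_C^{\mathcal D}\bigr).
$$

No two clusters cross outside their marks, and each clustering has at most $2(h-1)\epsilon n$ marks in total. Lemma 1 and Fact 1 give $\mathrm{opt}_h(\mathcal P)\le12(h-1)\epsilon$. Now apply the first claim with $h=\bigl\lceil\sqrt{\log_2(k/\epsilon)/\epsilon}\,\bigr\rceil$. ∎

### 6.2 The Lower Bound

The construction uses many regions, each of which can be split at many scales. Two clusterings conflict only if they split the same region at the same scale. We arrange that this happens at most once for each pair, although every region is contested at every scale.

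*The regions.* A region is a copy of $\{1,2,3,4\}^m$. For each level $t\in\{1,\dots,m\}$ we define two partitions of it. Two strings are in the same cluster if they share their first $t-1$ letters and their $t$-th letters lie on the same side of $12|34$ (type 1) or of $13|24$ (type 2). Partitions at different levels do not cross, since the deeper one refines the other.

**Fact 2.** *For any hierarchy $T$, any region and any level, the sum of $d(C,T)$ over the clusters $C$ of both types is at least half the size of the region.*

*Proof.* Suppose that $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ each have $s$ points. Then $d(A,T)+d(A',T)\ge s$, since otherwise the nearest nodes would cross. Each prefix of length $t-1$ has four blocks of extensions, of a common size $s$. Apply the observation to the pairs of clusters $(12,13)$ and $(34,24)$, and sum over the prefixes. ∎

*Proof of Theorem 5.* Let $m$ be the largest power of two that is at most $\min\{\frac14\log_2k,\,1/\epsilon\}$. Let $q$ be the smallest power of two with $q^2\ge m/\epsilon$. Then $q\ge\max\{m,2\}$ and $q^2<4m/\epsilon$.

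Call the points of the plane $\mathbb F_q^2$ *slots*. Split each vertical line into groups of $m$ slots. Create one region for each group, and identify the slots of the group with the $m$ levels of the region. Let $S$ be the disjoint union of these $q^2/m$ regions.

Give half of the slopes in $\mathbb F_q$ type 1 and the other half type 2. A nonvertical line meets each group in at most one slot, and it defines a clustering as follows. If it meets a group in the slot of level $t$, it splits that region by the level-$t$ partition of the type of its slope. Every other region is a single cluster. Let $\mathcal P$ consist of these $q^2$ clusterings.

Since $q<2/\epsilon$, $4^m\le\sqrt k$ and $1/\epsilon\le\sqrt k/4$, the number of clusters in each is at most

$$
\frac{q^2}m+\frac{q\,4^m}2\le\frac4\epsilon+\frac{\sqrt k}\epsilon\le\sqrt k+\frac k4\le k .
$$

Two lines share at most one slot, so their clusterings cross in at most one region. A region holds a fraction $m/q^2\le\epsilon$ of the points. Given $h$ clusterings, discard from each the regions in which it crosses one of the others. The remaining clusters fit into one hierarchy, so $\mathrm{opt}_h(\mathcal P)\le(h-1)\epsilon$.

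On the other hand, each slot lies on $q/2$ lines of each type. By Fact 2, every hierarchy $T$ satisfies

$$
\sum_{\mathcal C\in\mathcal P}\mathrm{cost}(\mathcal C,T)\ge q^2\cdot\frac q2\cdot\frac m{2q^2}=\frac{qm}4 .
$$

So some $\mathcal C$ has cost at least $m/(4q)$. By Fact 1 its error is at least $m/(8q)>\sqrt{\epsilon m}/16$. Finally, $\epsilon m\ge\frac18\min\{1,\epsilon\log_2k\}$ and $16\sqrt8<50$. ∎

**Note.** A single region shows that the logarithm in Theorem 3 is needed, even without noise. Let $k=4^m$ and $h\ge\max\{m,2\}$, and choose a random type for each level. Let $\mu$ give probability $1/h$ to each of the $m$ chosen partitions, and the remaining probability to $\{S\}$. One hierarchy fits all of these exactly. However, each level is absent from $h$ examples with probability at least $1/4$. In that case, Facts 1 and 2 show that any learner has expected error at least $1/8$ on it. So for some choice of the types, the learner has expected error at least $m/(32h)=\log_2k/(64h)$.

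## 7 Discussion

We have shown that the error achievable in the tree model is determined, up to a constant, by how many points each clustering must discard so that no two cross. To prove that a property admits a robust hierarchy, it is therefore enough to name the bad points and compare two clusterings at a time. No lower bound on the cluster sizes is needed. If the discarded points depend on the pair, a hierarchy still exists, but its error can be as large as $\sqrt{\epsilon\log k}$.

Several questions remain. For hereditary properties we prove that error $O(\nu)$ is achievable, but our polynomial-time algorithm guarantees only $O(\nu\log n)$. We do not know whether this logarithm can be removed. The $\alpha$-good neighborhood property and the stability properties are not hereditary. Theorems 1, 3 and 4 apply to the families of clusterings that they define, but Algorithm 2 does not cover them. Finally, we have not optimized the constant in Theorem 1, and its best value is open.
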